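\documentclass[11pt,a4paper]{article}

\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Iv}[1]{\mathbf{#1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eval}{\operatorname{eval}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{A Short Termination Proof for the Hlad{\'\i}k--Ratschan Algorithm for
  Exists-Forall Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Hlad{\'\i}k and Ratschan solve exists-forall constraints that are linear in
  the existential variables by alternating linear programming with the splitting
  of boxes. Their main theorem says that this process terminates on inputs with
  a robust solution. We give a short proof in two steps: every iteration splits
  a box with a wide coefficient interval, and this can happen only finitely
  often. We take the hypotheses in the sense in which the original proof uses
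  them, and show by examples that the theorem is false under their weakest
  literal reading.
\end{abstract}

\section{Problem Description}

We consider the search for a vector $x\in\RR^r$ satisfying
\begin{equation}\label{eq:problem}
  Cx=d\;\wedge\;\bigwedge_{i=1}^n \forall y\in\Iv{B}_i\;\;
  \sum_{j=1}^r t_{i,j}(y)\,x_j\leq q_i(y),
\end{equation}
where the $\Iv{B}_i\subseteq\RR^s$ are boxes and the $t_{i,j}$ and $q_i$ are
arithmetical expressions, not necessarily polynomial. The equalities may be
absent. Constraints of this kind describe, for instance, the coefficients of a
Lyapunov-like function.

Extending a method of Ratschan and She~\cite{RS}, Hlad{\'\i}k and
Ratschan~\cite{HR} gave an algorithm that approximates~(\ref{eq:problem}) by a
linear program and lets the minimizer of that program decide which boxes to
split. Their input may have further Boolean structure. Their convergence analysis
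starts from the point where this structure has been simplified away, leaving
(\ref{eq:problem}), and so does ours. The main result of~\cite{HR}, Theorem~1
there, asserts termination whenever a robust solution exists. The present paper
provides:
\begin{itemize}
\item A short, self-contained proof of that theorem.
\item Examples that settle how its hypotheses have to be understood.
\end{itemize}
The second item matters because the original proof relies on three conventions
that its statement does not spell out: the conditions on the heuristic hold
uniformly, the choice of splitting coordinates converges also when other splits
intervene, and the right-hand sides contribute no over-approximation. We make
these explicit. If any one of them is dropped, the theorem is false.

The only earlier proof that we know of is the original one. It is preceded by a
perturbation lemma and a lemma on uniformly shrinking boxes, and it distinguishes
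two cases, according to whether all coefficients are selected infinitely often.
Our proof follows a single coefficient and has no cases. It uses robustness
through one inequality, and it takes no limit of linear programs.

The tools are standard, and only their use for this theorem is ours. Moving an
optimal point towards a strictly feasible one is a common step in convex
semi-infinite programming; see, for example, Mehrotra and Papp~\cite{MP}. Our
Lemma~\ref{lem:wide} is also close in spirit to Clarkson's
observation~\cite{Clarkson} that the constraints violated by a tentative solution
include one from a fixed small set. Following a nested sequence of boxes is the
usual way to analyze interval branch-and-bound methods~\cite{CR}. The comparison
of heuristic values that ends our proof comes from~\cite{HR}.

Related convergence results concern other algorithms. They include interval
methods~\cite{BGB} and adaptive convexification~\cite{FS} for semi-infinite
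programs, and branch-and-prune methods for quantified
constraints~\cite{Ratschan,KSG}. Jungen, Djelassi and Mitsos~\cite{JDM} showed
that unbounded variables can prevent adaptive discretization from converging. Our
Example~A exhibits a similar effect.

Section~\ref{sec:algorithm} recalls the algorithm, and
Section~\ref{sec:assumptions} states the assumptions.
Section~\ref{sec:convergence} contains the whole proof. We apply it to concrete
heuristics in Section~\ref{sec:heuristics}, give the counterexamples in
Section~\ref{sec:examples}, and conclude in Section~\ref{sec:conclusion}.

Intervals and boxes are set in boldface. The width of
$\Iv{p}=[\underline{p},\overline{p}]$ is $w(\Iv{p})=\overline{p}-\underline{p}$.

\section{Basic Algorithm}
\label{sec:algorithm}

The interval evaluation $\eval(t,\Iv{B})$ of an expression $t$ on a box $\Iv{B}$
is a bounded closed interval. We use two of its properties: it contains $t(y)$
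for all $y\in\Iv{B}$, and it is \emph{monotone}, that is,
$\Iv{B}'\subseteq\Iv{B}$ implies $\eval(t,\Iv{B}')\subseteq\eval(t,\Iv{B})$.

The algorithm keeps a finite list of boxes, initially $\Iv{B}_1,\dots,\Iv{B}_n$.
Each box $\Iv{B}$ belongs to one conjunct of~(\ref{eq:problem}), whose
expressions we simply call $t_1,\dots,t_r$ and $q$. Put
\[
  \Iv{p}_j(\Iv{B})=\eval(t_j,\Iv{B}),\qquad
  b(\Iv{B})=\min\eval(q,\Iv{B}),\qquad
  W(\Iv{B})=\max_j w(\Iv{p}_j(\Iv{B})).
\]
Following Rohn and Kreslov{\'a}~\cite{RK}, write $x=u-v$, where $z=(u,v)$ ranges
over the convex set
\[ Z=\{(u,v)\mid u\geq0,\ v\geq0,\ C(u-v)=d\}, \]
which we assume to be non-empty. The \emph{residual} of $\Iv{B}$ is the affine
function
\[
  R_{\Iv{B}}(z)=\sum_{j=1}^r\big(\overline{p}_j(\Iv{B})\,u_j
  -\underline{p}_j(\Iv{B})\,v_j\big)-b(\Iv{B}).
\]
It bounds $\sum_j t_j(y)x_j-q(y)$ from above for all $y\in\Iv{B}$.

The algorithm has two parameters: a real-valued heuristic $h$, and a rule
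splitheur that proposes a coordinate along which to split a box. An iteration of
the \emph{split-all} version runs as follows, with all linear programs solved
exactly.
\begin{enumerate}
\item If some $z\in Z$ makes all residuals non-positive, stop and return $u-v$.
\item Otherwise, let $z^*=(u^*,v^*)$ be any minimizer of
  $\max_{\Iv{B}}R_{\Iv{B}}$ on $Z$, and let $\rho>0$ be the minimum. It is
  attained, since this is a feasible linear program that is bounded below.
\item For every box $\Iv{B}$ with $R_{\Iv{B}}(z^*)>0$, \emph{select} an index $j$
  with the largest \emph{score} $h(\Iv{p}_j(\Iv{B}),u^*_j,v^*_j)$. Replace
  $\Iv{B}$ by the two \emph{children} obtained by splitting it along the
  coordinate $\operatorname{splitheur}(t_j,\Iv{B},\operatorname{sgn}(u^*_j-v^*_j))$.
\end{enumerate}
We regard the boxes of a run as the nodes of a binary forest with $n$ roots. A
\emph{chain} is an infinite sequence of boxes, each a child of the preceding one.

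\section{Assumptions on the Splitting Strategy}
\label{sec:assumptions}

\subsection{Choice of the Coefficient}

Theorem~1 of~\cite{HR} requires that $h$ tend to zero with the width of its
interval argument, and that it be positive for positive width. Its proof applies
both conditions while the intervals and the minimizer change from one iteration
to the next. Accordingly, we understand them uniformly over the arguments that
the run passes to~$h$:
\begin{itemize}
\item[(a)] For every $\gamma>0$ there is $\delta>0$ such that intervals of width
  less than $\delta$ have score less than~$\gamma$.
\item[(b)] For every $\delta>0$ there is $\gamma>0$ such that intervals of width
  at least $\delta$ have score at least~$\gamma$.
\end{itemize}

\subsection{Choice of the Coordinate}

Convergence of splitheur is a standing assumption of~\cite[Section~3.4]{HR}. The
original proof invokes it in the following form, and so do we:
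\begin{itemize}
\item[(S)] If $j$ is selected infinitely often on a chain, then
  $w(\Iv{p}_j(\Iv{B}))$ tends to zero along that chain.
\end{itemize}

\subsection{Right-Hand Sides}

The strategy never selects a right-hand side for improvement, and the original
proof accounts only for the errors in the coefficients. This presupposes:
\begin{itemize}
\item[(Q)] On the input boxes, $b(\Iv{B}_i)=\inf_{y\in\Iv{B}_i}q_i(y)$.
\end{itemize}
Constant right-hand sides satisfy (Q). Every other input can be brought into this
form by moving $q_i$ to the left as the term $-q_i(y)x_0$ and adding the equality
$x_0=1$. A robust solution, as defined next, stays robust when it is extended by
$(u_0,v_0)=(1,0)$.

\section{Convergence}
\label{sec:convergence}

Throughout this section, (S) and (Q) are in force.

\begin{definition}[\cite{HR}]
  A point $\hat z\in Z$ is a \emph{robust solution} if the residuals of all input
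  boxes, computed with exact ranges in place of interval evaluation, are negative
  at $\hat z$.
\end{definition}

\begin{lemma}\label{lem:wide}
  If a robust solution exists, then there is $\delta>0$ such that, in every
  iteration that does not stop, some box $\Iv{B}$ has $R_{\Iv{B}}(z^*)=\rho$ and
  $W(\Iv{B})\geq\delta$.
\end{lemma}

\begin{proof}
  Let $\hat z=(\hat u,\hat v)$ be robust. By (Q), there is $\eta>0$ such that
  \[ \sum_j t_j(y)(\hat u_j-\hat v_j)-b(\Iv{B})\leq-\eta
     \qquad\text{for all }y\in\Iv{B} \]
  holds for the input boxes. It then holds for all boxes, because splitting
  cannot decrease $b$. Choose $\delta>0$ with $\delta\|\hat z\|_1<\eta$. If
  $W(\Iv{B})<\delta$ and $y\in\Iv{B}$, then the endpoints of each
  $\Iv{p}_j(\Iv{B})$ are within $\delta$ of $t_j(y)$, so
  \[ R_{\Iv{B}}(\hat z)\leq-\eta+\delta\|\hat z\|_1<0. \]
  Suppose that $W(\Iv{B})<\delta$ for all boxes with $R_{\Iv{B}}(z^*)=\rho$, and
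  move $z^*$ slightly towards $\hat z$, within $Z$. The residuals equal to $\rho$
  decrease, being affine and negative at $\hat z$. The finitely many others stay
  below $\rho$. This contradicts the minimality of $\rho$.
\end{proof}

\begin{theorem}[{\cite[Theorem~1]{HR}}]\label{thm:main}
  Let $h$ satisfy \textup{(a)} and \textup{(b)}. Then the split-all algorithm
  terminates on every input that has a robust solution.
\end{theorem}

\begin{proof}
  Take $\delta$ from Lemma~\ref{lem:wide}, and call $\Iv{B}$ \emph{wide} if
  $W(\Iv{B})\geq\delta$. An infinite run splits a wide box in each iteration, so
  it has infinitely many wide boxes. By monotonicity, the parent of a wide box is
  wide. Hence there is a chain of wide boxes: start at a root with infinitely
  many wide descendants, and keep passing to a child with the same property
  (K\H{o}nig's lemma).

  Some index $j$ is selected infinitely often on this chain. By (S) and (a), its
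  score eventually stays below any given positive number. But each time it is
  selected, it has the largest score in a wide box, and by (b) this is at least a
  fixed $\gamma>0$. This is a contradiction.
\end{proof}

Lemma~\ref{lem:wide} also repairs a step of the original proof, which infers from
shrinking coefficient intervals that a box eventually ceases to be violated.
Violation is measured at $z^*$, not at $\hat z$, and small width alone says
nothing about it. For example, the constraint
\[ -x\leq-1\;\wedge\;\forall y\in[0,1]\;\;(1+y-y)\,x\leq\tfrac32 \]
has the robust solution $x=5/4$. The first minimizer is $x=5/6$, and it violates
the left inequality although that inequality is evaluated exactly.

\section{Concrete Splitting Heuristics}
\label{sec:heuristics}

The heuristic recommended in~\cite{HR} is
\[ h_\varepsilon(\Iv{p},u_j,v_j)=w(\Iv{p})\big(\max\{u_j,v_j\}+\varepsilon\big),
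   \qquad\varepsilon>0. \]
If the entries of the minimizers are bounded by $M$, then
$\varepsilon w(\Iv{p})\leq h_\varepsilon\leq(M+\varepsilon)w(\Iv{p})$, so (a) and
(b) hold. The same bounds hold on every run if $\max\{u_j,v_j\}$ is capped at a
constant $M$.

No bound is needed if splitheur bisects every coordinate infinitely often on
every chain, which is the purpose of the ageing term in~\cite[Section~6]{HR}.
The boxes of a chain then shrink to a point. Provided that the width of interval
evaluation tends to zero with the width of the box, there is no chain of wide
boxes. The first paragraph of the proof of Theorem~\ref{thm:main} then gives
termination for every~$h$.

Finally, the \emph{split-worst} version of~\cite{HR} splits just one box of
maximal residual per iteration. Suppose that it breaks ties in favor of the
largest $W(\Iv{B})$. By Lemma~\ref{lem:wide} the chosen box is wide, so
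Theorem~\ref{thm:main} and its proof hold for this version as well.

\section{Counterexamples}
\label{sec:examples}

Each of the following examples has a robust solution and satisfies three of (a),
(b), (S) and (Q). In place of the fourth it satisfies only what the wording
of~\cite{HR} literally demands. In each, the split-all algorithm runs forever,
whichever minimizers it takes. We use ordinary interval arithmetic, with powers
of an interval evaluated exactly. Except in Example~C, splitheur bisects a
longest side among the variables that occur in the given expression. This rule
satisfies (S).

\medskip\noindent
\textbf{Example A} (condition (a) for fixed $u_j,v_j$ only).
Take $h=h_\varepsilon$ with $0<\varepsilon\leq1$, the equality $x_2=1$, and the
inequality
\[ \big(-y_1^3-10(y_1-y_1)^2\big)x_1+(y_1+y_2-y_2)\,x_2\leq2 \]
on the boxes $[0,1]\times[0,2]$ and $[1,2]\times[0,2]$. The point $u=(1,1)$,
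$v=0$ is robust, since both exact residuals equal $-1$.

We claim that in iteration $k=0,1,\dots$, with $\ell=2^{-k}$, the list contains
$\Iv{L}=[0,\ell]\times[0,2]$ and $\Iv{L}'=[\ell,2\ell]\times[0,2]$, and that
$y_1\geq\ell$ on all boxes other than $\Iv{L}$. This is true for $k=0$. Assume it
for $k$. Then $\Iv{p}_1(\Iv{L})=[-\ell^3-10\ell^2,0]$ and
$\Iv{p}_2(\Iv{L})=[-2,\ell+2]$. Since $u_2=1+v_2$ on $Z$,
\[ R_{\Iv{L}}(z)=\ell+(\ell^3+10\ell^2)v_1+(\ell+4)v_2. \]
All other boxes have $\overline{p}_1<0$, so their residuals are negative for
$v=0$ and large $u_1$. Hence $\rho=\ell>0$, and every minimizer has $v^*=0$ and
$u_2^*=1$. From $R_{\Iv{L}'}(z^*)=2\ell-\ell^3u_1^*\leq\ell$ we get
$u_1^*\geq\ell^{-2}$. The two scores of $\Iv{L}$ therefore satisfy
\[ (\ell^3+10\ell^2)(u_1^*+\varepsilon)>10\geq(\ell+4)(1+\varepsilon). \]
So $j=1$ is selected and $\Iv{L}$ is bisected along $y_1$, which proves the claim
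for $k+1$.

In particular, the assertion at the end of~\cite[Section~5]{HR} that
$h_\varepsilon$ yields convergence needs a proviso, such as one of those in
Section~\ref{sec:heuristics}.

\medskip\noindent
\textbf{Example B} (condition (b) as mere positivity).
Keep the input of Example~A, and let $h=g(w(\Iv{p}))$, where $g(w)=w$ for
$w\leq4$ and $g(w)=(w-4)^3$ for $w>4$. Then (a) holds, and positive widths have
positive scores. The second score of $\Iv{L}$ is $\ell^3$. The first is $343$ for
$\ell=1$, and $\ell^3+10\ell^2$ for $\ell\leq1/2$. So the same induction applies.

\medskip\noindent
\textbf{Example C} (convergence of splitheur for uninterrupted use only).
Take $h=w(\Iv{p})$, the equalities $x_1=x_2=1$, and
\[ \forall y\in[0,1]^3\;\;(3y_1+y_3-y_3)\,x_1+(2y_2+y_3-y_3)\,x_2\leq6. \]
The point $u=(1,1)$, $v=0$ is robust. Denote the side lengths of a box by
$\ell_1,\ell_2,\ell_3$. Let splitheur bisect a longest side, with two exceptions:
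for $t_1$ it bisects $y_1$ if $\ell_2=\ell_1>0$, and for $t_2$ it bisects $y_2$
if $\ell_2=2\ell_1>0$. When the rule is applied repeatedly to one expression, no
two consecutive steps are exceptional. So the boxes shrink to a point, and the
width of the evaluation tends to zero.

In the algorithm, however, the scores are $3\ell_1+2\ell_3$ and
$2\ell_2+2\ell_3$. Thus $j=1$ is selected if $\ell_2=\ell_1$, and $j=2$ if
$\ell_2=2\ell_1$. The two exceptions alternate, and $y_3$ is never split. The box
containing $(1,1,1)$ always has $\overline{p}_1=4$ and $\overline{p}_2=3$, so its
residual is at least $1$ on $Z$.

\medskip\noindent
\textbf{Example D} (no condition on the right-hand side).
Take $h=w(\Iv{p})$ and
\[ \forall y\in[0,1]^2\;\;y_1x_1\leq y_2-y_2+\tfrac12. \]
The point $z=0$ is robust. Only $y_1$ is ever split, so the list always contains
a box $[0,\ell]\times[0,1]$. Its residual is $\ell u_1+1/2>0$.

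\section{Conclusion}
\label{sec:conclusion}

Termination of the Hlad{\'\i}k--Ratschan algorithm rests on two facts. Convexity
forces a wide box to be among the most violated ones, and the conditions on the
splitting strategy exclude a chain of wide boxes. Two questions are not addressed
by this argument:
\begin{itemize}
\item Which other ways of breaking ties make the split-worst version terminate?
\item Can the speed-up that~\cite{HR} observed for $h_\varepsilon$ be explained
  by a bound on the number of wide boxes?
\end{itemize}

\end{document}
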